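# Scalar Byzantine Filters (the case of logarithmic memory)

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter protects asynchronous stochastic gradient descent (SGD) from Byzantine workers by deciding which arriving gradients the server applies. Kardam, the first such filter, was designed to be scalar-based, but it stores a whole gradient and its error bound does not vanish. Schemes whose error does vanish at a fixed batch size typically keep a $d$-dimensional vector per worker. We ask how much a filter has to remember. We present *Telerig*, a filter that stores no vector: it keeps one random coordinate of each accepted gradient and checks it against later gradients. Its adversary controls $f$ of the $n$ workers and all delays, and reads the filter's memory. For $n>3f$ and bounded variance, the gradient of the cost tends to zero almost surely. For $n>2f$ and bounded noise, its average squared norm is $\tilde{\mathcal O}(1/\sqrt M)$ after time $M$, with no dependence on $d$. For fixed $n$, $M$ and confidence, this takes $\mathcal O(\log d)$ bits. We also prove that, in large systems with a constant fraction of Byzantine workers, every filter needs $\Omega(\log d)$ bits and every deterministic filter needs $\Omega(d)$ bits.

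## 1. Introduction

Large models are commonly trained by many workers that send stochastic gradients to a parameter server. An asynchronous server applies each gradient on arrival and then forgets it. This keeps its memory at a single copy of the model, but leaves it nothing with which to compare a suspicious gradient. One Byzantine worker can then move the model anywhere.

Damaskinos et al. (2018) proposed to place a light *filter* in front of the update. Their algorithm, Kardam, bases its decisions on a few scalars per worker and on the distance to the last accepted gradient. Its guarantee is informative only while the true gradient dominates the noise, and its rate (their Theorem 4) contains terms that do not decrease with time. Karimireddy et al. (2021) later showed that going below the noise requires a history of who sent what. They keep this history as one momentum vector per worker, which amounts to $nd$ numbers.

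It is unclear whether scalars can replace these vectors. A linear sketch does not suffice, since an adversary that reads the server's memory can attack in its kernel. Damaskinos et al. raise a similar objection to cheap checks: they leave almost all coordinates open. Asynchrony adds a second difficulty. An adversary that sees gradients in transit can delay the inconvenient ones until the filter discards them, so even honest workers can be made to bias the model.

In this paper, we determine how the memory of a filter must grow with $d$. Our algorithm, *Telerig*, reverses Kardam's test: it uses new gradients to judge an old one. It accepts a gradient first, and only then draws the one coordinate that it will remember. Later gradients turn this coordinate into an almost unbiased estimate of the progress that the accepted gradient made. Workers whose accumulated progress is too negative are ignored. Honest workers run plain SGD, without momentum or growing batches, and the server holds no data.

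We prove a dimension-free convergence rate with $\mathcal O(\log d)$ bits (Theorem 2) and almost sure convergence (Theorem 3). We then prove that the logarithm is necessary, and that without fresh random coins the memory must be linear in $d$ (Theorem 4). Randomness thus saves exponentially much memory, although every coin is public once tossed. To our knowledge, no earlier scheme achieves a dimension-free vanishing error at a fixed batch size with $o(d)$ memory beyond the model, even in synchrony.

## 2. Computing Model

A server holds a model $x\in\mathbb R^d$, initially $x_0$. It communicates with $n$ workers over reliable, authenticated, first-in-first-out channels. Each of its broadcasts carries a timestamp and, optionally, the current model. An honest worker repeatedly draws a fresh sample $\xi$, computes $G(y,\xi)$ at the last model $y$ it received, and sends the result with the last timestamp it received.

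An adversary controls a fixed set of $f$ workers. It also chooses when honest workers compute and when messages arrive, provided that each honest worker computes infinitely often and each message eventually arrives. It sees the entire past, including the server's memory and all gradients in transit. It does not see future samples or coins.

**Definition 1** (Filter). *An $s$-bit filter has a state in $\{0,1\}^s$, with a fixed initial value, and uses $s$-bit timestamps. When a gradient $g$ arrives, the next state is drawn from a law that depends measurably on the current state, the sender, the timestamp and $g$. The new state determines a weight $w\in[0,1]$ for the update*
$$x\leftarrow x-\gamma w g,$$
*and the broadcast, if any, that follows. The filter is deterministic if all these laws are point masses.*

The filter does not read the model, and we count only what it retains between deliveries. Weights allow for dampening and clipping. We write $x_t$ for the model after $t$ deliveries.

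**Definition 2** (Time). *A sweep is an interval in which $n-f$ distinct workers each deliver a gradient whose timestamp was current at the start of the interval or has been issued since. The sweep is honest if these are the honest workers. We measure time in successive disjoint sweeps.*

The cost $Q$ need not be convex. We assume the following, with $\sigma>0$.

**Assumption 1** (Unbiased estimator). $\mathbb E\,G(x,\xi)=\nabla Q(x)$.

**Assumption 2** (Bounded variance). $\mathbb E\|G(x,\xi)-\nabla Q(x)\|^2\le\sigma^2$.

**Assumption 3** (Regular cost). *$\nabla Q$ is $K$-Lipschitz and $\Delta=Q(x_0)-\inf Q$ is finite.*

All three are made by Damaskinos et al., who write $d\sigma^2$ for our $\sigma^2$. We say that the noise is *bounded* if $\|G(x,\xi)-\nabla Q(x)\|\le\sigma$ almost surely. We also adopt their goal.

**Definition 3** (Byzantine resilience). *A scheme is Byzantine-resilient if, under Assumptions 1–3 and against every adversary, $\nabla Q(x_t)\to0$ almost surely.*

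## 3. Telerig

Telerig¹ has a filtering component and an auditing component. We describe them in turn and then state the guarantees. The longer proofs appear in the supplementary material.

A *run* has three parameters: a norm cap $\Gamma$, a number of rounds $R\ge4$ that is a perfect square, and a failure probability $\delta\in(0,1)$. We set
$$L=4\lceil13\ln(4nR/\delta)\rceil,\qquad J=\lceil\log_2R\rceil,\qquad B=4dR .$$
The filter measures gradients in units of $\Gamma$, so we describe it with $\Gamma=1$. We write $[z]$ for $z$ rounded toward zero onto the grid $\{k/B:k\in\mathbb Z,\ |k|\le B^2\}$. Thus
$$|[z]|\le|z|,\qquad |z-[z]|\le(1+z^2)/B.\tag{1}$$

¹ Khan Telerig, Kardam's predecessor, is said to have tricked the Byzantine emperor into naming his agents in Bulgaria.

### 3.1. Filtering Component

Round $r$ starts with a broadcast of the current model, denoted by $y_r$. Accepted gradients are applied at once with weight $1$, but no other model is sent during the round. A timestamp consists of the round number and a counter. The run ends at $y_{R+1}$.

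**Frequency rule.** Let $r_p$ be the last round in which worker $p$ delivered a *candidate*, initially $0$. A gradient delivered by $p$ in round $r$ is a candidate if its timestamp belongs to a round $\rho$ with $r_p<\rho\le r$. Only candidates can be applied. A worker has at most one per round, and no candidate is refused for being stale.

**Lemma 1** (No censorship). *Whether a gradient of an honest worker is its next candidate is determined before the gradient is drawn.*

*Proof.* The first candidate is the first gradient drawn with a timestamp of the run. If a candidate is delivered in round $r$, then, since channels preserve order, the next one is the first gradient drawn with a timestamp of a round after $r$. Such timestamps are issued after that delivery. □

**Score rule.** Worker $p$ has a score $S_p$, initially $0$. Its candidate $h$ is accepted if
$$\|h\|\le1\quad\text{and}\quad S_p\ge-3L\sqrt R .$$

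**Probes.** After accepting $h\ne0$, the filter draws an index $i$ with probability $h_i^2/\|h\|^2$. It stores the *probe* $(p,i,a)$, where $a=[\|h\|^2/h_i]$, and forgets $h$. The *reading* of a later gradient $g$ on this probe is $[a\,g_i]$.

### 3.2. Auditing Component

Once $n-f$ candidates have been delivered in the round, accepted or not, the filter performs *passes*. A pass handles all probes that are waiting when it starts. Candidates that arrive in the meantime are filtered as usual, and their probes wait for the next pass.

**Passes.** For $j=1,\dots,J$, the filter tosses a fair coin. On tails the pass stops. On heads it runs *level* $j$, which gives a *verdict* $z_j$ for each probe of the pass. The next coin is tossed only after the level has ended. If $N$ levels were run, then for each probe the filter computes
$$Z=\sum_{j=1}^N2^j(z_j-z_{j-1}),\qquad z_0=0.$$
It adds $Z$, clipped to $[-\sqrt R,\sqrt R]$, to the score of the probe's worker and deletes the probe. Passes continue until one has $N=0$ or no probe is waiting. The round then ends.

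**Levels.** Level $j$ broadcasts a new timestamp without a model. The first $L2^j$ gradients of each worker that carry this timestamp are split into $L$ blocks of size $2^j$. For each probe, the filter averages the readings in each block.

When a worker completes its blocks, its *interval* for the probe runs from the $(L/4)$-th smallest to the $(L/4)$-th largest block average. The verdict is the $(f+1)$-th smallest left endpoint, taken as soon as it is at most the $(f+1)$-th largest right endpoint. The level ends when every probe of the pass has a verdict.

The adversary can bias every verdict. However, it must do so before the next coin is tossed, and that coin decides the sign with which the bias enters $Z$ (Equation 3 below).

**Cost.** There are at most $n$ probes and $n$ passes per round. The filter stores $\mathcal O(n^2L)$ scalars, which take
$$\mathcal O\big(n^2L\log(dRL)\big)\ \text{bits}$$
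in total. With linear-time selection and heaps for the endpoints, it performs $\mathcal O(d+n)$ amortized arithmetic operations per delivery. Treating the probes of a level one after another, under separate timestamps, reduces the memory to $\mathcal O(nL)$ scalars and multiplies the time bounds below by at most $n$.

### 3.3. Guarantees

**Definition 4** (Calibration). *A model $y$ is calibrated if $G=G(y,\xi)$ satisfies $\mathbb E\|G\|^2\le\Gamma^2$ and $\|\mathbb E[G\,\mathbb 1_{\|G\|>\Gamma}]\|\le\Gamma R^{-1/4}$.*

**Theorem 1** (Descent). *Let $n>2f$ and $\gamma\le1/(Kn\sqrt R)$. With probability at least $1-\delta$, the following holds for every $r\le R$ such that $y_1,\dots,y_r$ are calibrated. Round $r$ ends within the first $9RL^2$ honest sweeps, and*
$$Q(y_{r+1})\le Q(y_1)-\frac{\gamma(n-2f)}2\sum_{\rho\le r}\|\nabla Q(y_\rho)\|^2+7\gamma nL\sqrt R\,\Gamma^2 .\tag{2}$$
*If $n>3f$, it also ends within the first $\frac n{n-3f}\cdot9RL^2$ sweeps, honest or not.*

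**Theorem 2** (Convergence rate). *Let $n>2f$ and let the noise be bounded. Take $\Gamma\ge2\sigma+\sqrt{8K\Delta}$ and $\gamma=1/(56KnL\sqrt R)$. With probability at least $1-\delta$, the run ends within the time bounds of Theorem 1 and*
$$\frac1R\sum_{r=1}^R\|\nabla Q(y_r)\|^2\le\frac{28\,n}{n-2f}\cdot\frac{L\,\Gamma^2}{\sqrt R}.$$

*Proof.* The last term of (2) equals $\Gamma^2/(8K)$. Smoothness gives $\|\nabla Q\|^2\le2K(Q-\inf Q)$. Hence, if $Q(y)\le Q(x_0)+\Gamma^2/(8K)$, then almost surely
$$\|G(y,\xi)\|\le\sqrt{2K\Delta}+\Gamma/2+\sigma\le\Gamma,$$
so $y$ is calibrated. By induction using (2), all of $y_1,\dots,y_R$ are calibrated. We conclude by rearranging (2) at $r=R$ and using $\Delta\le\Gamma^2/(8K)$. □

When $f/n$ is bounded away from $1/2$, this is $\tilde{\mathcal O}((\sigma^2+K\Delta)/\sqrt M)$ after $M$ honest sweeps. Fault-free SGD has the same exponent (Ghadimi & Lan, 2013).

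**Running forever.** For almost sure convergence, we chain runs in phases $k=2,3,\dots$. Phase $k$ starts at the current model $u_k$, ignores timestamps of earlier phases, and proceeds as follows.

1. It broadcasts $u_k$ and averages the norms of each worker's first $k^2$ replies, without applying them. It sets $A_k$ to $2\sigma$ plus the median of the first $2f+1$ completed averages.
2. It performs a run with $R=k^8$, $\Gamma=2kA_k$, $\delta=k^{-2}$ and $\gamma=1/(nkR)$.
3. During this run, the norms of each worker's accepted gradients may add up to at most $3RA_k$. A candidate that would be accepted but would exceed this budget is replaced by zero before it is processed.

**Theorem 3** (Byzantine resilience). *If $n>3f$, then Telerig in phases is Byzantine-resilient. It needs neither $K$ nor $\Delta$, and it stores $\mathcal O(n^2\log(nk))$ scalars in phase $k$.*

This theorem uses only Assumptions 1–3. The gradients, the noise and the delays may all be unbounded.

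## 4. Memory Lower Bounds

We now show that a filter with too little memory has a direction in which it cannot tell honest gradients from harmful ones. The proof of the first lemma uses the Brunn–Minkowski argument for concentration of Arias-de-Reyna et al. (1998).

**Lemma 2** (Blind direction). *Let $0<\varepsilon<\sigma$. Let $\mathcal C$ be a nonempty family of measurable subsets of the sphere of radius $\sigma$ in $\mathbb R^d$, with $2|\mathcal C|\le2^{d/5}$. There are orthonormal vectors $\theta,\omega$ such that every $C\in\mathcal C$ containing one of*
$$g_\pm=\varepsilon\theta\pm\sqrt{\sigma^2-\varepsilon^2}\,\omega$$
*also contains a vector $g'$ with $\langle g',\theta\rangle\le-\sigma/2$.*

*Proof.* Scale so that $\sigma=1$, and let $\nu$ be the uniform law on the sphere. For $C\in\mathcal C$, let $C^*$ be the set of unit vectors $\theta$ with $\langle g,\theta\rangle\ge-1/2$ for all $g\in C$. For $g\in C$, $\theta\in C^*$ and $\alpha,\beta\in[0,1]$, we have $\|(\beta\theta-\alpha g)/2\|^2\le3/4$.

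Apply the inequality $\mathrm{vol}(\frac{X+Y}2)^2\ge\mathrm{vol}(X)\,\mathrm{vol}(Y)$ to the cones over $-C$ and $C^*$ in the unit ball. It gives $\nu(C)\nu(C^*)\le(3/4)^d$, so one of the two factors is at most $\eta=(3/4)^{d/2}$.

For a uniformly random orthonormal pair, each of $\theta,g_+,g_-$ has law $\nu$. The conclusion fails for $C$ only if $\theta\in C^*$ and $C$ contains $g_+$ or $g_-$. This has probability at most $2\eta$. Since $\eta<2^{-d/5}$, a union bound finishes the proof. □

**Theorem 4** (Necessary memory). *Let $1\le f<n$, $M\ge1$, $\gamma\le1/(Kn)$ and $\varepsilon=f\sigma/(8n)$. Consider an $s$-bit filter such that either*

*(a) it is deterministic and $3s+\log_2(2n)\le d/5$, or*

*(b) $2^s\,(s+\log_2(4nM))\le d/10$.*

*Then there are an instance with bounded noise and $K\Delta\le\sigma^2$, and an adversary, for which every model of the first $M$ sweeps has $\|\nabla Q\|=\varepsilon$ with probability at least*
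$$\tfrac34-\log_2(nM)\,e^{-f^2/(16n)}.$$

*Proof.* **Classes.** For each state, sender and timestamp, partition the sphere of radius $\sigma$ into classes as follows.

- In case (a), two gradients share a class if they lead to the same state. There are at most $n2^{3s}$ classes in total.
- In case (b), they share a class if their transition probabilities agree after rounding down to multiples of $1/m$, where $m=2^{s+1}nM$. There are at most $n2^{2s}(m+1)^{2^s}$ classes. Twice this number has binary logarithm at most $2^{s+1}(s+\log_2(4nM))\le d/5$.

In both cases, transition laws within a class differ by at most $1/(4nM)$ in total variation. Apply Lemma 2 to the family of all classes.

**Instance.** Put $\ell=\gamma(f+1)\varepsilon$ and $Q(x)=\varphi(\langle\theta,x-x_0\rangle)$, where
$$\varphi'(z)=\min\{\varepsilon,\max\{0,\varepsilon+K(z+\ell)\}\}.$$
Then $\nabla Q$ is $K$-Lipschitz and $K\Delta=K\varepsilon\ell+\varepsilon^2/2\le\sigma^2$. Let $G=\nabla Q\pm\sqrt{\sigma^2-\varepsilon^2}\,\omega$ with a fair sign. On the half-space $H=\{x:\langle\theta,x-x_0\rangle\ge-\ell\}$, we have $\nabla Q=\varepsilon\theta$, and honest gradients are uniform on $\{g_+,g_-\}$.

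**A reference execution.** Feed the filter independent uniform draws from $\{g_+,g_-\}$, carrying current timestamps, regardless of the model. Let $c_p$ be the total weight given so far to worker $p$, and let $W=\sum_pc_p$. In each of $M$ sweeps, hold back the $f$ workers with the largest $c_p$ at its start, and let the others deliver once each.

The largest $c_p$ never exceeds the $(f+1)$-th largest by more than $1$. Indeed, the latter never decreases, and an active worker starts the sweep at or below it and gains at most $1$. Hence $c_p\le2W/(f+1)$ whenever $W\ge f+1$.

Let $F$ be an independent uniform set of $f$ workers, and let $c(F)=\sum_{p\in F}c_p$. For each $k\ge0$, consider the first moment, if any, at which $W\ge(f+1)2^k$. There are at most $\log_2(nM)$ such moments. At each of them, the multiplicative Chernoff bound, which holds for sampling without replacement (Hoeffding, 1963), gives
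$$\Pr\Big[c(F)\le\frac{fW}{2n}\Big]\le\exp\Big(-\frac{fW/n}{8\cdot2W/(f+1)}\Big)\le e^{-f^2/(16n)}.$$
The weight $c(F)$ never decreases. By averaging, we can therefore fix $F$ so that, with probability at least $1-\log_2(nM)e^{-f^2/(16n)}$, we have $c(F)\ge fW/(4n)$ whenever $W\ge f+1$. Call this event $E$.

**The attack.** The adversary controls $F$, follows the same scheduling rule, and delivers messages instantly. A Byzantine worker draws $g_\pm$ as in the reference execution and reads the filter's state. It then sends the vector $g'$ of the same class given by Lemma 2.

As long as the states agree and the model has stayed in $H$, we can couple the next transitions of the two executions so that they differ with probability at most $1/(4nM)$. The total probability of such a discrepancy is at most $1/4$. While the executions agree,
$$\langle\theta,x-x_0\rangle\ge\gamma\big(\sigma\,c(F)/2-\varepsilon W\big).$$
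On $E$, this is nonnegative if $W\ge f+1$, and at least $-\ell$ otherwise. By induction, if $E$ holds and no discrepancy occurs, the model never leaves $H$. □

**Corollary 1** (Optimal memory). *There are constants $c,C>0$ such that the following holds for all large enough $n=4f$ and all $M$ with $C\log^4n\le M\le\exp(e^{cn})$. Consider filters with $\gamma\le1/(Kn)$ that reach $\|\nabla Q\|<\sigma/32$ within $M$ sweeps with probability above $1/2$, against every adversary and on every instance with bounded noise and $K\Delta\le\sigma^2$. For fixed $n,M$ and $d\to\infty$, the least memory of such a filter is $\Theta(\log d)$ bits. A deterministic one needs at least $d/15-\mathcal O(\log n)$ bits.*

*Proof.* For the upper bound, use Theorem 2 with $\Gamma=5\sigma$, $\delta=1/4$ and a sufficiently large $R=\Theta(\log^2n)$. For the lower bounds, the probability in Theorem 4 is at least $1/2$ when $c<1/256$ and $n$ is large. Case (b) then forces $s\ge\log_2d-\log_2\log_2(dnM)-\mathcal O(1)$, and case (a) gives the last claim. □

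## 5. Related Work and Concluding Remarks

**Asynchronous Byzantine learning.** After Kardam, Zeno++ (Xie et al., 2020) scored gradients against a validation gradient computed from trusted data. Yang & Li (2023) aggregate buffers of gradients, with a non-vanishing error bound. Dahan & Levy (2024) obtain a vanishing and optimal rate for convex costs. They use $\mathcal O(nd)$ memory and restrict both the delays and the share of Byzantine updates. Throttle (Otsuka et al., 2026) removes these two restrictions, but its rounds wait for all $n$ workers and its bound has a non-vanishing term. Paul et al. (2026) prove almost sure convergence from directional derivatives of randomly activated workers. They store one scalar per worker and direction, and at least $d$ directions are needed to determine a gradient.

**History.** In synchrony, Alistarh et al. (2018) and Allen-Zhu et al. (2021) exclude workers through martingale statistics, assuming bounded noise. Our scores follow this idea, but their methods, like worker momentum, keep a vector per worker. The lower bound of Karimireddy et al. (2021) concerns algorithms that ignore identities. Theorem 4 is complementary, since it allows identities and limits bits. Its collision argument is in the tradition of deterministic streaming lower bounds (Alon et al., 1999), and our adversary is the white-box adversary of Ajtai et al. (2022).

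**Sampling and debiasing.** A probe is the inner-product estimator of Clarkson et al. (2012), and the intervals are a variant of median-of-means. The sum $Z$ is a multilevel estimator (Rhee & Glynn, 2015). Dorfman et al. (2024) introduced such estimators to remove Byzantine bias from synchronous aggregates of whole vectors, drawing the level in advance. Against our adversary, the order of events matters: the model is fixed before the probe is drawn, and each verdict before the next coin.

**Limits.** We have not evaluated Telerig experimentally. Its logarithmic factors are large, most gradients serve only for auditing, and its rate shows no speedup in $n$. Theorem 2 needs bounded noise. Theorem 4 is informative only when $f^2\gtrsim n\log\log(nM)$, and it concerns filters that do not read the model. The optimal dependence of the memory on $n$ remains open.

# Supplementary Material

## A. Analysis of a Run

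We prove Theorem 1. Replacing $Q(x)$ by $K\Gamma^{-2}Q(\Gamma x/K)$ and $\gamma$ by $K\gamma$, we may assume that $K=\Gamma=1$ and $\gamma n\sqrt R\le1$. We stop the run just before it would start a round at a model that is not calibrated. All statements below concern this stopped run. In particular, $\nabla_r=\nabla Q(y_r)$ has norm at most $1$ in every round.

Consider a probe $(p,i,a)$ created in round $r$. Every honest gradient used to audit it is drawn at $y_r$, after the probe was created. The reading of such a gradient has the law of $[a\,G_i(y_r,\xi)]$. Let $b$ and $V$ be the mean and second moment of this law, given the probe.

**Lemma 3** (One coordinate). *Condition on the past when $h\neq0$ is accepted, before $i$ is drawn. Then $\mathbb EV\le1$ and $|\mathbb Eb-\langle\nabla_r,h\rangle|\le1/R$.*

*Proof.* Both $h$ and $y_r$ are fixed by the conditioning. Put $a^\circ=\|h\|^2/h_i$. Summing over the indices with $h_i\ne0$ gives
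$$\mathbb E[a^\circ G_i]=\langle\nabla_r,h\rangle,\qquad\mathbb E(a^\circ G_i)^2\le\|h\|^2\,\mathbb E\|G\|^2\le1,\qquad\mathbb E(a^\circ)^2\le d .$$
By (1), rounding does not increase the second moment. Rounding $a^\circ$ changes the mean by at most $(1+d)/B$, and rounding the product changes it by at most $2/B$. Finally, $(3+d)/B\le1/R$. □

**Lemma 4** (Accurate verdicts). *There is an event $\mathcal A$ of probability at least $1-\delta/4$ on which every verdict satisfies $|z_j-b|\le3\sqrt{V/2^j}$, and every level has ended once all honest workers have completed their blocks. In any case, a level has ended once $2f+1$ workers have done so.*

*Proof.* Fix a probe, a level and an honest worker, and condition on the past at the start of the level. We may draw the worker's $L2^j$ samples in advance and reveal them as they are used. Its block averages are then independent and identically distributed, whatever the schedule.

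By Chebyshev's inequality, each block average lies outside $I=[b-3\sqrt{V/2^j},\,b+3\sqrt{V/2^j}]$ with probability at most $1/9$. The worker's interval leaves $I$ only if at least $L/4$ averages do. By Hoeffding's inequality, this has probability at most $e^{-2L(1/4-1/9)^2}\le e^{-L/26}$. Likewise, the interval misses a fixed median of the law of a block average with probability at most $2e^{-L/8}$.

There are at most $n^2RJ\le n^2R^2$ triples to consider, and $3n^2R^2e^{-L/26}\le\delta/4$. Let $\mathcal A$ be the event that none of these failures occurs.

A verdict has $f+1$ left endpoints at or below it and $f+1$ right endpoints at or above it. Each group includes an honest one, so on $\mathcal A$ the verdict lies in $I$. On $\mathcal A$, the $n-f\ge f+1$ honest intervals also share a point, which forces a verdict once they are complete. Finally, among $2f+1$ intervals, at least $f+1$ right endpoints are at or above the median left endpoint. □

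Let $h_{p,\rho}$ be the gradient accepted from $p$ in round $\rho$, or $0$ if there is none. Define the *progress* of $p$ by
$$P_p(r)=\sum_{\rho\le r}\langle\nabla_\rho,h_{p,\rho}\rangle .$$
Let $S_p(r)$ be its score at the end of round $r$.

**Lemma 5** (Faithful scores). *On $\mathcal A$, except for an event of probability at most $\delta/4$, we have $|S_p(r)-P_p(r)|\le2L\sqrt R$ for every worker $p$ and every completed round $r$.*

*Proof.* Fix a probe of $p$, created from $h$ in round $r$, and put $e_j=b-z_j$, so that $e_0=b$. Let $\kappa_j$ be $+1$ if coin $j$ of its pass is heads, $-1$ if it is tails, and $0$ if it is never tossed. Summation by parts gives $Z=e_0+\sum_{j<N}2^je_j-2^Ne_N$, that is,
$$Z=b+\sum_{j=0}^{J-1}\kappa_{j+1}2^je_j-\mathbb 1_{N=J}\,2^Je_J .\tag{3}$$

Set $\tilde e_0=b$. For $j\ge1$, set $\tilde e_j=e_j$ if level $j$ is completed and $|e_j|\le3\sqrt{V/2^j}$, and $\tilde e_j=0$ otherwise. Define
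$$D_j=\kappa_{j+1}2^j\tilde e_j,\qquad U=2^J\tilde e_J,\qquad\tilde Z=b+\sum_{j<J}D_j-U .$$
On $\mathcal A$, we have $\tilde Z=Z$ for every completed pass.

Condition on the past up to the creation of the probe. Coin $j+1$ is tossed after $\tilde e_j$ is determined, so the $D_j$ are martingale differences. It is tossed with probability at most $2^{-j}$, so $\mathbb ED_j^2\le9V$. Level $J$ is run with probability at most $2^{-J}$, so $\mathbb EU^2\le9V$ and $\mathbb E|U|\le3\sqrt{V/R}$. Averaging over the probe with Lemma 3 gives
$$|\mathbb E\tilde Z-\langle\nabla_r,h\rangle|\le4/\sqrt R,\qquad\mathbb E\tilde Z^2\le2(1+9J)+18\le L .$$

Let $T$ be $\tilde Z$ clipped to $[-\sqrt R,\sqrt R]$. Since $|T-\tilde Z|\le\tilde Z^2/(4\sqrt R)$, the conditional mean of $T$ is within $L/\sqrt R$ of $\langle\nabla_r,h\rangle$. Its conditional variance is at most $L$.

Worker $p$ has at most $R$ probes, and each is resolved before the next is created. The centered variables $T$ are therefore martingale differences bounded by $c=2\sqrt R$, with total conditional variance at most $v=RL$. By Freedman's inequality (1975), some partial sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2ct/3))$. For $t=L\sqrt R$, this is $2e^{-3L/10}\le\delta/(4n)$. The biases contribute at most another $L\sqrt R$. A union bound over $p$ concludes. □

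**Lemma 6** (Honest progress). *Let $g_m$ be the $m$-th candidate of an honest worker, let $r_m$ be the round of its delivery, and let $\hat g_m=g_m\mathbb 1_{\|g_m\|\le1}$. With probability at least $1-\delta/4$, for every honest worker and every initial segment of its delivered candidates,*
$$\sum_m\langle\nabla_{r_m},\hat g_m\rangle\ge\frac12\sum_m\|\nabla_{r_m}\|^2-L\sqrt R .$$

*Proof.* Let $g_m$ be drawn at $y_{\rho_m}$. Then $\rho_m\le r_m<\rho_{m+1}$, so at most $R$ candidates are drawn. By Lemma 1 and calibration, the conditional mean of $\langle\nabla_{\rho_m},\hat g_m\rangle$ at the time of drawing is at least
$$\|\nabla_{\rho_m}\|^2-R^{-1/4}\|\nabla_{\rho_m}\|\ge\tfrac12\|\nabla_{\rho_m}\|^2-\tfrac1{2\sqrt R}.$$
These inner products lie in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, except with probability $e^{-L}\le\delta/(4n)$, every initial segment satisfies
$$\sum_m\Big(\langle\nabla_{\rho_m},\hat g_m\rangle-\tfrac12\|\nabla_{\rho_m}\|^2\Big)\ge-\sqrt{2RL}-\tfrac12\sqrt R .$$

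Replacing $\rho_m$ by $r_m$ changes a summand by at most $2\|y_{r_m}-y_{\rho_m}\|$. The intervals $[\rho_m,r_m]$ are disjoint, and a round moves the model by at most $\gamma n$. The total change is thus at most $2\gamma nR\le2\sqrt R$. Finally, $\sqrt{2L}+5/2\le L$. □

**Lemma 7** (Duration). *On $\mathcal A$, except for an event of probability at most $\delta/4$, the run meets both time bounds of Theorem 1.*

*Proof.* In each round, at most one sweep starts before the $n-f$ candidates have been collected. By Lemma 4, at most $L2^j$ honest sweeps start during a level $j$.

Suppose now that $n>3f$, and that $m$ arbitrary sweeps have taken place inside a level $j$ that has not ended. At most $2f$ workers have completed their blocks, so
$$m(n-f)\le2fm+n(L2^j-1).$$
Hence at most $\frac n{n-3f}L2^j$ sweeps start during that level.

It remains to bound $R+2L\sum2^N$, where the sum is over all passes. Their depths $N$ can be taken from an i.i.d. sequence with $\Pr[N=0]=1/2$, $\mathbb E2^N=1+J/2$ and $2^N\le2R$. No pass follows the $R$-th zero. By Hoeffding's inequality, this zero occurs among the first $4R+L$ terms, except with probability $e^{-L/4}$.

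A sum of independent variables in $[0,c]$ exceeds twice its mean plus $cL$ with probability at most $e^{-L}$. Except with that further probability,
$$\sum2^N\le(4R+L)(J+2)+2RL\le4RL,$$
where we used $4(J+2)\le L$ and $J+2\le R$. Thus $R+2L\sum2^N\le9RL^2$. The two exceptional probabilities add up to at most $\delta/4$. □

*Proof of Theorem 1.* The conclusions of Lemmas 4–7 hold together with probability at least $1-\delta$.

No honest candidate is refused because of its score. Indeed, if this is true through round $r$, then Lemma 6 gives $P_p(r)\ge-L\sqrt R$, and Lemma 5 gives $S_p(r)\ge-3L\sqrt R$. Lemma 6 therefore bounds the actual progress of every honest worker.

Now let $p$ be Byzantine, and let $\rho\le r$ be the last round in which it had a gradient accepted. If there is none, then $P_p(r)=0$. Otherwise $S_p(\rho-1)\ge-3L\sqrt R$, and Lemma 5 gives
$$P_p(r)\ge-5L\sqrt R-1\ge-6L\sqrt R .$$

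Each completed round contains at least $n-2f$ honest candidates. Summing over all workers,
$$\sum_pP_p(r)\ge\frac{n-2f}2\sum_{\rho\le r}\|\nabla_\rho\|^2-6nL\sqrt R .$$
Since $y_{\rho+1}=y_\rho-\gamma\sum_ph_{p,\rho}$, smoothness gives
$$Q(y_{r+1})\le Q(y_1)-\gamma\sum_pP_p(r)+\tfrac12\gamma^2n^2R .$$
The last term is at most $\gamma n\sqrt R/2$, and (2) follows. □

## B. Almost Sure Convergence

*Proof of Theorem 3.* There are at least $2f+1$ honest workers, so every phase ends, by the last sentence of Lemma 4. Write $v_k=\|\nabla Q(u_k)\|$. Fix $k\ge\max\{2,3K\}$ and condition on the past at the start of phase $k$.

**Scale.** The norm $\|G(u_k,\xi)\|$ has mean in $[v_k,v_k+\sigma]$ and variance at most $\sigma^2$. By Chebyshev's inequality, except with probability $n/k^2$, every honest average is within $\sigma$ of this mean. The median lies between two honest averages, so
$$v_k+\sigma\le A_k\le v_k+4\sigma .\tag{4}$$
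We now condition on the past at the start of the run and assume (4).

**Calibration.** The budget keeps every model $y$ of the phase within $\gamma n\cdot3RA_k=3A_k/k$ of $u_k$. Hence
$$\|\nabla Q(y)-\nabla Q(u_k)\|\le3KA_k/k\le A_k,\tag{5}$$
and so $\mathbb E\|G(y,\xi)\|^2\le4A_k^2\le\Gamma^2$. Moreover,
$$\|\mathbb E[G\,\mathbb 1_{\|G\|>\Gamma}]\|\le4A_k^2/\Gamma=\Gamma R^{-1/4}.$$
All models of the phase are therefore calibrated. The condition $\gamma\le1/(Kn\sqrt R)$ also holds.

**Budget.** For an honest candidate $g$, the variable $\|g\|\mathbb 1_{\|g\|\le\Gamma}$ lies in $[0,2kA_k]$. By Lemma 1, its conditional mean is at most $2A_k$. By the Azuma–Hoeffding inequality, the budget affects some honest worker with probability at most $ne^{-k^6/2}$.

Until this happens, the phase coincides with an ordinary run in which the Byzantine workers themselves replace their over-budget candidates by zero. Theorem 1 applies to that run.

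**Descent.** By (5), $\|\nabla Q(y_r)\|^2\ge v_k^2/2-9K^2A_k^2/k^2$. Since $(n-2f)/n>1/3$, inequality (2) yields
$$Q(u_{k+1})\le Q(u_k)-\frac{v_k^2}{12k}+\frac{(28L+5K^2)A_k^2}{k^3}.$$
Here $L=\mathcal O(\log(nk))$, and $A_k^2\le2v_k^2+32\sigma^2$ by (4). Beyond a deterministic index, this implies
$$Q(u_{k+1})\le Q(u_k)-\frac{v_k^2}{24k}+\frac{\sigma^2}{k^2}.\tag{6}$$
The failure probabilities $(n+1)/k^2+ne^{-k^6/2}$ are summable. By the Borel–Cantelli lemma, (4)–(6) hold almost surely for all large $k$. Since $Q$ is bounded below, $\sum_kv_k^2/k<\infty$.

**Limit.** By (4) and (5), $|v_{k+1}-v_k|\le3K(v_k+4\sigma)/k$. So $w_k=\min\{v_k,1\}$ satisfies $|w_{k+1}-w_k|\le C/k$ for large $k$, with $C=3K(2+4\sigma)$.

Fix $\varepsilon>0$. If $w_k\ge2\varepsilon$ for such a $k$, then $w_j\ge\varepsilon$ for all $j$ with $k\le j\le k(1+\varepsilon/C)$. These indices contribute at least $\varepsilon^2\ln(1+\varepsilon/C)$ to the convergent series $\sum_jv_j^2/j$, which can happen for only finitely many $k$. Thus $v_k\to0$. By (4) and (5), the gradients at all models within phase $k$ also tend to zero. Hence $\nabla Q(x_t)\to0$ almost surely. □
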